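# Sketching the Agreement Cone: How Short Can a Linear Sketch of Client Gradients Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The agreement cone of a federated round consists of the directions along which all client losses fall. Its Gaussian volume $\alpha$ and the statistical dimension $\Delta$ of its polar were recently proposed as diagnostics. To save memory, they can be computed from random projections of the gradients, but the existing analysis breaks down for ill-conditioned cones. We determine the necessary sketch length up to universal constants. Among populations with $\Delta\le D$, and with model dimension unrestricted, the optimal linear sketch for estimating $\alpha$ to small relative error $\varepsilon$ with failure probability $\delta$ has $\Theta(D^2\varepsilon^{-2}\log(1/\delta))$ rows. For estimating $\Delta$ to additive error $\varepsilon\le D/1000$, it has $\Theta(D+D^2\varepsilon^{-2}\log(1/\delta))$ rows. Gaussian sketches attain both rates, whatever the number of clients or the conditioning of the cone. The lower bounds cover every decoder and every data-independent linear map shared by the clients. The quadratic term is already forced by nearly orthogonal gradients with equal pairwise cosines.

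## 1 Introduction

A federated server often needs to know whether a single step can help all of its clients. *The Agreement Cone* (Anonymous, 2026) quantifies this with two statistics of the gradients $g_1,\dots,g_n\in\mathbb R^d$. The volume $\alpha$ is the fraction of directions that help everyone. The statistical dimension $\Delta$ is the effective dimension of the cone that the gradients generate.

That work identifies the $nd$ numbers of storage as the main cost. Its Appendix E.3 proposes keeping only a sketch $Sg_i\in\mathbb R^k$ of each gradient. With $k=O(\varepsilon^{-2}\log n)$, all pairwise cosines survive to within $\varepsilon$. Passing from cosines to $\Delta$ introduces a conditioning factor, however, and a uniform guarantee is left open.

Two clients show the difficulty. If their gradients meet at angle $\pi-\phi$, then $\alpha=\phi/2\pi$, while their cosine is about $-1+\phi^2/2$. No fixed additive accuracy in the cosine controls the relative error in $\alpha$.

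We show that conditioning is not a real obstacle for a Gaussian sketch. The obstacle is the size of $\Delta$, and no linear sketch avoids it. Table 1 gives the rates.

| Target | Accuracy | Confidence | Optimal number of rows |
|---|---|---|---|
| $\log\alpha$ | $\pm\varepsilon$, with $\varepsilon\le 1/2$ | $1-\delta$ | $\Theta(D^2\varepsilon^{-2}\log(1/\delta))$ |
| $\Delta$ | $\pm\varepsilon$, with $\varepsilon\le D/1000$ | $1-\delta$ | $\Theta(D+D^2\varepsilon^{-2}\log(1/\delta))$ |
| $\log(1/\alpha)$ | factor 2 | $0.9$ | $\Theta(D)$ |

Table 1: **Optimal linear sketches.** The worst case is over all $n$, all $d$ and all populations with $\Delta\le D$. The first and last rows assume $\alpha>0$. Here $D\ge500$ is an integer and $\delta\le1/16$.

Our contributions are as follows:

- We prove that a Gaussian sketch preserves $\alpha$ and $\Delta$, with errors governed only by $\Delta$ and $k$ (Theorems 1 and 2).
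- We bound the noise stability of a convex cone in terms of $\Delta$, where the standard bound has $\log(1/\alpha)$ (Proposition 4).
- We construct well-conditioned populations on which every linear sketch needs $\Omega(n^2\varepsilon^{-2}\log(1/\delta))$ rows when $d$ is large (Theorem 5).
- We show that even crude estimates need $\Omega(D)$ rows (Theorem 6).

## 2 Related Work

**Random images of cones:** Gordon (1988) showed that a Gaussian matrix with $k\gtrsim\Delta$ rows is bounded below on the cone, which preserves feasibility. Götze et al. (2019) proved that Gaussian images preserve Grassmann angles in expectation, and they credit a related lemma to McCoy. Han & Ren (2022) gave approximate kinematic formulae in which the image behaves like a cone of dimension $\min(\Delta,k)$. Our question is how much the statistics of the image fluctuate, and whether another sketch could do better. For the volume, the standard subspace-embedding argument preserves the Gram matrix to spectral accuracy $\varepsilon/n$, which takes $O(n^3/\varepsilon^2)$ rows. Since $\Delta\le n$, Theorem 1 saves at least a factor $n$.

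**Sampling a set by a subspace:** The sketched agreement cone is a random section of the original. Klartag & Regev (2011) control random sections of arbitrary sets by hypercontractivity. Applied here, that method requires $k\gtrsim\log^2(1/\alpha)/\varepsilon^2$. Talagrand's transport inequality gives
$$\Delta\le 2\log(1/\alpha),\tag{1}$$
and there is no converse (Courtade, 2026, Lemma 6 and the discussion after it). Our rate is therefore never worse, up to a constant. For the two clients above, $\Delta\le 2$ while $\log(1/\alpha)$ is unbounded.

**Proof techniques:** Lemma 3 perturbs an optimal transport map, in the manner of McCann (1997). Differentiating Gaussian measure along a dilation, as in Proposition 4, is familiar from Cordero-Erausquin et al. (2004). Theorem 1(ii) uses the planting device from random constraint satisfaction (Achlioptas & Coja-Oghlan, 2008). Theorem 5 uses Le Cam's two-point method.

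## 3 Problem Setup

### 3.1 The cone statistics

A *population* is a list of nonzero vectors $g_1,\dots,g_n\in\mathbb R^d$. Let $K$ be the convex cone they generate. The closed agreement cone is its polar,
$$\mathcal C=K^\circ=\{v:\langle g_i,v\rangle\le0\text{ for all }i\}.$$
Write $\gamma$ for standard Gaussian measure and $\Pi_K$ for Euclidean projection onto $K$. With $z\sim\gamma$, set
$$\alpha=\gamma(\mathcal C),\qquad \Delta=\operatorname{sd}(K):=\mathbb E\|\Pi_Kz\|^2 .$$
We have $\frac12\le\Delta\le\dim K\le n$, and $\alpha>0$ exactly when $K$ contains no line. Throughout, $c$ is a sufficiently large universal constant whose value may change between occurrences.

### 3.2 Linear sketches

A *linear sketching scheme with $k\ge1$ rows* consists of a random matrix $S\in\mathbb R^{k\times d}$, independent of the population, and a possibly randomized decoder. The decoder receives $S$, the vectors $Sg_i$ and the norms $\|g_i\|$. Its computation is unrestricted.

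For any matrix $S$, the vectors $Sg_i$ generate the cone $SK$, whose polar is
$$\mathcal C_S=\{y\in\mathbb R^k:S^\top y\in\mathcal C\}.$$
We write $\alpha_S=\gamma(\mathcal C_S)$ and $\Delta_S=\operatorname{sd}(SK)$. A *Gaussian sketch* has independent $\mathcal N(0,1)$ entries.

## 4 Estimating the Statistics from a Sketch

The estimator draws a Gaussian sketch, treats the vectors $Sg_i$ as the gradients, and reports $\alpha_S$ and $\Delta_S$. The numerical routines of Anonymous (2026) thus apply unchanged.

For fixed $y\neq0$, the vector $S^\top y/\|y\|$ is standard Gaussian. Hence $\mathbb E\alpha_S=\alpha$ for every $k$. In particular, $\alpha=0$ implies $\alpha_S=0$ almost surely.

**Theorem 1 (Sketched volume)** *Let $\alpha>0$, and let $S$ be a Gaussian sketch with $k$ rows.*

*(i) If $k\ge c\Delta^2$, then $\operatorname{Var}(\alpha_S/\alpha)\le c\Delta^2/k$.*

*(ii) If $k\ge c\Delta$, then with probability at least $0.9$,*
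$$|\log\alpha_S-\log\alpha|\le c\Big(\frac{\Delta}{\sqrt k}+\frac{\Delta^2}{k}\Big).$$

**Theorem 2 (Sketched statistical dimension)** *For any population, let $S$ be a Gaussian sketch with $k\ge c\Delta$ rows. For $1\le t\le\sqrt k/32$,*
$$\mathbb P\big(|\Delta_S-\Delta|>ct\Delta/\sqrt k\big)\le3e^{-t^2/2}.$$

Theorem 2 does not require a common descent direction to exist. At constant confidence, it gives relative error $\rho$ with $O(\Delta+\rho^{-2})$ rows. The costs of dimension and accuracy are added, whereas they multiply in a subspace embedding.

## 5 Theoretical Analysis

We first explain why $\Delta$ controls the error, and then show that the rates cannot be improved. Proofs are in Appendix B.

### 5.1 Noise stability of the agreement cone

A thin cone has small volume, but conditioning on it need not move a Gaussian vector far.

**Lemma 3 (Conditioning on a cone)** *Let $\mathcal C\subseteq\mathbb R^N$ be a closed convex cone with $\gamma(\mathcal C)>0$, and let $\Delta=\operatorname{sd}(\mathcal C^\circ)$. Let $X\sim\gamma(\cdot\mid\mathcal C)$. Then $X$ can be coupled with $z\sim\gamma$ so that $\mathbb E\|X-z\|^2\le4\Delta$. Moreover,*
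$$\operatorname{Cov}X\preceq I,\qquad\operatorname{tr}(I-\operatorname{Cov}X)=\|\mathbb EX\|^2\le4\Delta .$$

Applying the lemma to a family of cones in $\mathbb R^{2d}$ gives the main tool for Theorem 1(i).

**Proposition 4 (Noise stability)** *Let $\alpha>0$. Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb E[z'z^\top]=\theta I$, where $0\le\theta<1$. Then*
$$\mathbb P(z\in\mathcal C,\ z'\in\mathcal C)\le\alpha^2\Big(\frac{1+\theta}{1-\theta}\Big)^{4\Delta}.$$

Two random directions in $\mathbb R^k$ have correlation of order $k^{-1/2}$, with a symmetric sign. The linear term cancels on averaging, which leaves relative variance $O(\Delta^2/k)$.

### 5.2 Nearly orthogonal clients force a quadratic sketch

The lower bound needs no structured conflict. Its instances have cosines of order $1/n$, the scale of the mean cosines observed by Anonymous (2026).

**Theorem 5 (Quadratic lower bound)** *Let $n\ge500$, $0<\varepsilon\le n/1000$ and $0<\delta\le1/16$. Consider populations of $n$ unit vectors in $\mathbb R^d$, with $d>n$, whose pairwise cosines share one value in $[1/(n+1),4/n]$. Suppose a linear sketching scheme estimates $\log\alpha$, or estimates $\Delta$, to within $\varepsilon$ with probability at least $1-\delta$ on each of them. Then*
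$$k\ge\frac1c\min\Big\{\frac{n^2}{\varepsilon^2}\log\frac1\delta,\ \frac{\delta d}{n^2}\Big\}.$$

These Gram matrices have condition number at most 6. Scaling the shared component of the gradients by $e^\tau$ moves both statistics by $\Omega(n\tau)$. A sketch needs $\Omega(\tau^{-2})$ rows to detect that change.

### 5.3 Crude estimates force a linear sketch length

**Theorem 6 (Linear lower bound)** *Let $D\ge500$ be an integer, let $d\ge2D$, and require success probability at least $0.9$.*

*(i) A linear sketching scheme that estimates $\Delta$ to within $D/25$ for all populations of $D$ clients has $k>D/4-1$.*

*(ii) Fix any $F\ge1$. A linear sketching scheme that estimates $\log(1/\alpha)$ within a factor $F$ for all populations of $20D$ clients with $\alpha>0$ and $\Delta\le D$ has $k\ge D-1$.*

**Corollary 7 (Optimal sketch length)** *The rates in Table 1 hold, with universal implied constants.*

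## 6 Conclusion

The statistical dimension sets the worst-case cost of linearly sketching both cone statistics. Conditioning plays no role, which supplies the uniform guarantee missing from earlier work. Sketches of length logarithmic in $n$ do not suffice in general.

**Limitations and future work:** We count real numbers per client. We do not count bits or the cost of generating and applying $S$, and the constants are not optimized. The lower bounds do not cover nonlinear or adaptive compression. For additive error $1\ll\varepsilon\ll D$ in $\log\alpha$ at constant confidence, our bounds $O(D^2/\varepsilon)$ and $\Omega(D+D^2/\varepsilon^2)$ do not match.

## A Results Used

We use Gaussian integration by parts, the Gaussian Poincaré and isoperimetric inequalities, Prékopa's theorem, and the following facts. The standard Gaussian density is $\varphi$, and $\Phi$ is the normal distribution function.

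**(F1) Projections.** For polar cones $K$ and $\mathcal C$, the decomposition $z=\Pi_Kz+\Pi_{\mathcal C}z$ is orthogonal. Both maps are 1-Lipschitz gradients of convex functions. Also,
$$\|\Pi_Kz\|^2=\operatorname{dist}(z,\mathcal C)^2=\max_{x\in K}\big(2\langle z,x\rangle-\|x\|^2\big),$$
and $\langle z,x\rangle\le\|\Pi_Kz\|\|x\|$ for $x\in K$. Statistical dimension is monotone under inclusion and additive over products.

**(F2) Face dimensions.** Let $J$ be the dimension of the face of $K$ containing $\Pi_Kz$ in its relative interior. Then $\mathbb EJ=\Delta$ and $\operatorname{Var}J\le2\Delta$ (McCoy & Tropp, 2014). For a Gaussian sketch, the corresponding variable for $SK$, averaged over $S$, has the law of $\min(J,k)$ (Götze et al., 2019, Theorem 3.5 and Corollary 3.7, with the conic Crofton formula). Hence $\mathbb E\Delta_S=\mathbb E\min(J,k)\le\Delta$.

**(F3) Restricted singular value.** Let $\sigma(S)=\min\{\|Sx\|:x\in K,\ \|x\|=1\}$. For a Gaussian sketch,
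$$\mathbb P\big(\sigma(S)<\sqrt{k-1}-\sqrt\Delta-t\big)\le e^{-t^2/2}$$
(Gordon, 1988). So for $k\ge100\Delta$, the event $\Omega=\{\sigma(S)\ge\sqrt k/2\}$ has probability at least $1-e^{-k/16}$.

**(F4) Transport.** Let $\mathcal C$ be closed and convex with $\gamma(\mathcal C)=\alpha>0$. The Brenier map $T$ from $\gamma$ to $\gamma(\cdot\mid\mathcal C)$ is the gradient of a convex function and is 1-Lipschitz (Caffarelli, 2000). It is injective on a set of full measure, and $\varphi(T(z))\det\nabla T(z)=\alpha\varphi(z)$ almost everywhere (McCann, 1997).

**(F5) Sphere marginals.** Let $e$ be uniform on $\mathbb S^{N-1}$, and let $1\le k\le N-4$. The first $k$ coordinates of $\sqrt N e$ are within total variation $2(k+3)/(N-k-3)$ of $\mathcal N(0,I_k)$ (Diaconis & Freedman, 1987).

**(F6) Testing.** The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. This is the Bretagnolle–Huber inequality.

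## B Proofs

### B.1 Proof of Lemma 3

Take $X=T(z)$, with $T$ from (F4). The Poincaré inequality gives $\operatorname{Cov}X\preceq I$. Conditioning on a cone does not change the law of the radius, so $\mathbb E\|X\|^2=N$. This proves the trace identity. Since $\|\mathbb EX\|^2\le\mathbb E\|X-z\|^2$, it remains to bound the latter.

Put
$$p=\Pi_{\mathcal C^\circ}z,\quad q=z-p,\quad \xi=z-T(z),\quad P=\nabla p,\quad M=\nabla\xi .$$
Almost everywhere, $0\preceq P\preceq I$ and $0\preceq M\prec I$. Integration by parts gives $\mathbb E\operatorname{tr}P=\mathbb E\langle z,p\rangle=\Delta$ and $\mathbb E\operatorname{tr}M=\mathbb E\langle z,\xi\rangle$. Expanding $\mathbb E\|z-\xi\|^2=N$ then gives
$$\mathbb E\|\xi\|^2=2\,\mathbb E\operatorname{tr}M.\tag{2}$$

**Perturbing the map:** For $t>0$, the Lipschitz map $T+tq$ takes values in $\mathcal C$. Suppose it takes the same value at $z$ and $z'$. Both summands are monotone, so $\langle T(z)-T(z'),z-z'\rangle=0$. For a 1-Lipschitz gradient of a convex function, this inner product is at least $\|T(z)-T(z')\|^2$. Hence $T+tq$ is injective wherever $T$ is.

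The area formula and (F4) now give
$$\alpha\ge\int\varphi(T+tq)\det(\nabla T+t\nabla q)\,dz=\alpha\,\mathbb E\Big[e^{-t\langle T,q\rangle-t^2\|q\|^2/2}\det(I+tB)\Big],$$
where $B=(I-M)^{-1}(I-P)$ has nonnegative eigenvalues. By Jensen's inequality,
$$\mathbb E\log\det(I+tB)\le t\,\mathbb E\langle T,q\rangle+\tfrac{t^2}2\mathbb E\|q\|^2 .$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma yields $\mathbb E\operatorname{tr}B\le\mathbb E\langle T,q\rangle$.

**Comparing the two sides:** We have $(I-M)^{-1}\succeq I$ and $I-P\succeq0$, so $\mathbb E\operatorname{tr}B\ge N-\Delta$. On the other side,
$$\mathbb E\langle T,q\rangle=\mathbb E\langle z-\xi,z-p\rangle=N-\Delta-\mathbb E\operatorname{tr}M+\mathbb E\langle\xi,p\rangle .$$
Thus $\mathbb E\operatorname{tr}M\le\mathbb E\langle\xi,p\rangle\le(\Delta\,\mathbb E\|\xi\|^2)^{1/2}$. With (2), this gives $\mathbb E\|\xi\|^2\le4\Delta$. ∎

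### B.2 Proof of Proposition 4

For $0<t\le1$, define
$$\mathcal D_t=\{(x,y)\in\mathbb R^{2d}:x+ty\in\mathcal C,\ x-ty\in\mathcal C\},\qquad f(t)=\gamma(\mathcal D_t).$$
Since $\mathcal C$ is a cone, $f(t)$ is the required probability when $t^2=(1-\theta)/(1+\theta)$.

The cone $\mathcal D_1$ is an orthogonal image of $\mathcal C\times\mathcal C$. Hence $f(1)=\alpha^2$ and $\operatorname{sd}(\mathcal D_1^\circ)=2\Delta$. Convexity of $\mathcal C$ gives $\mathcal D_t\supseteq\mathcal D_1$, so $\operatorname{sd}(\mathcal D_t^\circ)\le2\Delta$.

Let $(X,Y)\sim\gamma(\cdot\mid\mathcal D_t)$. By symmetry, $\mathbb EY=0$. Differentiate
$$f(t)=\int_{\mathcal D_1}\varphi(x)\,t^{-d}\varphi(w/t)\,dx\,dw$$
and apply Lemma 3 to $\mathcal D_t$:
$$-\frac{tf'(t)}{f(t)}=d-\mathbb E\|Y\|^2=\operatorname{tr}(I_d-\operatorname{Cov}Y)\le\operatorname{tr}\big(I_{2d}-\Sigma\big)\le8\Delta .$$
Here $\Sigma$ is the covariance matrix of the pair $(X,Y)$, and the first inequality uses $I_{2d}-\Sigma\succeq0$. Integrating from $t$ to 1 gives $f(t)\le\alpha^2t^{-8\Delta}$. ∎

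### B.3 Proof of Theorem 1(i)

Let $\alpha^2R(\theta)$ be the probability in Proposition 4, now for $|\theta|<1$. Expanding $\mathbf 1_{\mathcal C}$ in Hermite polynomials gives $R(\theta)=1+\sum_{j\ge1}w_j\theta^j$ with all $w_j\ge0$.

Let $y,y'$ be independent standard Gaussians in $\mathbb R^k$, and let $\Theta$ be the cosine of their angle. Given $y$ and $y'$, the vectors $S^\top y/\|y\|$ and $S^\top y'/\|y'\|$ are standard Gaussian with correlation $\Theta$. Since $\Theta$ is symmetric,
$$\operatorname{Var}(\alpha_S/\alpha)=\mathbb ER(\Theta)-1=\mathbb E\sum_{j\ge1}w_{2j}\Theta^{2j}.$$

Proposition 4 says that $R(|\theta|)\le e^{8\Delta|u|}$, where $u=\operatorname{artanh}\theta$. Put $\theta_0=\tanh(1/(8\Delta))\ge1/(9\Delta)$. If $|\theta|\le\theta_0$, the sum is at most $(\theta/\theta_0)^2R(\theta_0)\le e(\theta/\theta_0)^2$. Otherwise it is at most $R(|\theta|)\le(\theta/\theta_0)^2R(|\theta|)$. With $U=\operatorname{artanh}\Theta$, it follows that
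$$\operatorname{Var}(\alpha_S/\alpha)\le81e\,\Delta^2\,\mathbb E\big[U^2e^{8\Delta|U|}\big].\tag{3}$$

The density of $\Theta$ is proportional to $(1-\theta^2)^{(k-3)/2}$. So the density of $\sqrt kU$ is proportional to $\cosh(v/\sqrt k)^{-(k-1)}$. This function is at least $e^{-v^2/2}$, so its integral is at least $\sqrt{2\pi}$. For $|v|\ge1$ and $k\ge2$, convexity gives
$$(k-1)\log\cosh(v/\sqrt k)\ge|v|(k-1)\log\cosh(1/\sqrt k)\ge|v|/5,$$
using $\log\cosh x\ge0.4x^2$ on $[0,1]$. The density of $\sqrt kU$ is therefore at most $e^{-|v|/5}$ everywhere. If $k\ge6400\Delta^2$, the expectation in (3) is at most $k^{-1}\int v^2e^{-|v|/10}dv$. ∎

### B.4 Proof of Theorem 1(ii)

**A shift inequality:** Fix $S$ with $\sigma(S)>0$. If $x,x'\in K$ and $Sx=-Sx'$, then $x+x'=0$, so $x=0$. Thus $SK$ contains no line, and $\alpha_S>0$. We claim that for every $v\in\mathbb R^d$,
$$\mathbb P_y(S^\top y+v\in\mathcal C)\le\alpha_S\exp\big(2r\sqrt{\Delta_S}\big),\qquad r=\|\Pi_K(-v)\|/\sigma(S).\tag{4}$$

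By the minimax theorem and (F1),
$$\min_{\|h\|\le r}\ \max_{x\in\operatorname{conv}\{g_i\}}\big(\langle h,Sx\rangle-\langle v,x\rangle\big)=\max_{x\in\operatorname{conv}\{g_i\}}\big(-r\|Sx\|-\langle v,x\rangle\big)\le0 .$$
For a minimizing $h$, the condition $S^\top y+v\in\mathcal C$ therefore implies $y+h\in\mathcal C_S$. The function $h\mapsto\log\mathbb P_y(y+h\in\mathcal C_S)$ is concave by Prékopa's theorem. Its gradient at 0 is $\mathbb E[y\mid y\in\mathcal C_S]$, whose norm is at most $2\sqrt{\Delta_S}$ by Lemma 3. This proves (4).

**Planting one row:** Now let $S$ be Gaussian. Form $S_+$ by appending an independent row $X\sim\gamma(\cdot\mid\mathcal C)$. Let $S'$ be a Gaussian sketch with $k+1$ rows, and let $E=\{\alpha_{S'}\le\alpha/50\}$.

Both $E$ and the law of $S'$ are invariant under rotations of $\mathbb R^{k+1}$. We may thus replace the last basis vector by an independent Gaussian vector $y$:
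$$\alpha\,\mathbb P(\alpha_{S_+}\le\alpha/50)=\mathbb P(E,\ S'^\top e_{k+1}\in\mathcal C)=\mathbb P(E,\ S'^\top y\in\mathcal C)=\mathbb E[\mathbf 1_E\,\alpha_{S'}]\le\alpha/50 .$$

**Removing the row:** Let $t\sim\mathcal N(0,1)$. Since $\Pi_KX=0$, inequality (4) gives
$$\alpha_{S_+}=\mathbb E_t\,\mathbb P_y(S^\top y+tX\in\mathcal C)\le\alpha_S\,\mathbb E_te^{L|t|}\le2\alpha_Se^{L^2/2},$$
where $L=2\sqrt{\Delta_S}\,\|\Pi_K(-X)\|/\sigma(S)$. The coupling of Lemma 3 and the triangle inequality give $\mathbb E\|\Pi_K(-X)\|^2\le9\Delta$.

By the planting bound, Markov's inequality, (F2) and (F3), each of the following fails with probability at most $1/50$:
$$\alpha_{S_+}\ge\frac\alpha{50},\quad\alpha_S\le50\alpha,\quad\Delta_S\le50\Delta,\quad\|\Pi_K(-X)\|^2\le450\Delta,\quad\sigma(S)\ge\frac{\sqrt k}2 .$$
When all five hold, $L\le600\Delta/\sqrt k$, so
$$|\log(\alpha_S/\alpha)|\le\log100+c\Delta^2/k .$$
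Fix a large universal constant $c_0$. If $k\le c_0\Delta^2$, the term $\log100$ is absorbed into the second term. If $k>c_0\Delta^2$, part (i) and Chebyshev's inequality give the claim directly. ∎

### B.5 Proof of Theorem 2

**A one-sided perturbation bound:** We claim that if $\sigma(S)>0$, then for every matrix $H$,
$$\Delta_{S+H}\ge\Delta_S(1-4\eta),\qquad\eta=\|H\|_F/\sigma(S).\tag{5}$$
We may assume $\eta\le1/2$. For $y\sim\gamma$ in $\mathbb R^k$, put $p=\Pi_{SK}y$ and $q=y-p$. Let $x$ be the least-norm point of $K$ with $Sx=p$. Then $\mathbb E\|x\|^2\le\Delta_S/\sigma(S)^2$. Testing (F1) at $(S+H)x$ gives
$$\|\Pi_{(S+H)K}y\|^2\ge\|p\|^2+2\langle H^\top q,x\rangle-\|Hx\|^2 .$$
The map $q$ is 1-Lipschitz, and $\mathbb Eq=-\mathbb Ep$. By the Poincaré inequality,
$$\mathbb E[qq^\top]\preceq(1+\Delta_S)I\preceq3\Delta_SI .$$
Hence $\mathbb E\|H^\top q\|^2\le3\Delta_S\|H\|_F^2$. Cauchy–Schwarz yields $\Delta_{S+H}\ge\Delta_S(1-2\sqrt3\eta-\eta^2)$, which implies (5).

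**Concentration about a median:** Let $m$ be a median of $\Delta_S$. By (F2), $m\le2\Delta$. The sets
$$A_-=\{\Delta_S\le m\},\qquad A_+=\{\Delta_S\ge m\}\cap\Omega$$
each have probability at least $1/4>\Phi(-1)$. By isoperimetry, $S$ lies farther than $t+1\le2t$ from a given one of them, in Frobenius norm, with probability at most $e^{-t^2/2}$. Also $\mathbb P(\Omega^c)\le e^{-t^2/2}$.

Outside these three events, apply (5) from a point of $A_+$ to $S$, and from $S$ to a point of $A_-$. This gives
$$m(1-16t/\sqrt k)\le\Delta_S\le m/(1-16t/\sqrt k).$$
Therefore, for $1\le t\le\sqrt k/32$,
$$\mathbb P\big(|\Delta_S-m|>64t\Delta/\sqrt k\big)\le3e^{-t^2/2}.\tag{6}$$

**Locating the median:** Both $\Delta_S$ and $m$ lie in $[0,k]$. Integrating (6) gives
$$\mathbb E|\Delta_S-m|\le c\Delta/\sqrt k+3ke^{-k/2048}.$$
Since $\Delta\ge1/2$, the last term is also at most $c\Delta/\sqrt k$. By (F2) and the inequality $(x-a)_+\le x^2/(4a)$ for $a>0$,
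$$0\le\Delta-\mathbb E\Delta_S=\mathbb E(J-k)_+\le\frac{2\Delta}{4(k-\Delta)}\le\frac\Delta k .$$
So $|m-\Delta|\le c\Delta/\sqrt k$, and (6) proves the theorem. ∎

### B.6 Proof of Theorem 5

For orthonormal vectors $e_1,\dots,e_n,u$, let
$$g_i=a(e_i+ru),\qquad a=(1+r^2)^{-1/2},\qquad r>0,\quad 1/n\le r^2\le4/n .$$
The common cosine $r^2/(1+r^2)$ lies in the required interval. In coordinates $\sum_iy_ie_i-tu$, the agreement cone is $\{y_i\le rt\text{ for all }i\}$. We first show that
$$\frac{d\log\alpha}{d\log r}\ge\frac n{100},\qquad-\frac{d\Delta}{d\log r}\ge\frac n{100}.\tag{7}$$

**Sensitivity of the volume:** We have $\alpha=\int\Phi(rt)^n\varphi(t)\,dt$. Let $\mu$ be the probability measure with density proportional to this integrand. Substituting $rt$ as the variable and differentiating gives $d\log\alpha/d\log r=\mathbb E_\mu t^2-1$.

The function $h=\varphi/\Phi$ is decreasing and convex (Sampford, 1953). Put $x=r\,\mathbb E_\mu t$. Integration by parts and Jensen's inequality give
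$$x=nr^2\,\mathbb E_\mu h(rt)\ge h(x).$$
Since $h(1/2)>1/2$, we get $x\ge1/2$. Hence $\mathbb E_\mu t^2\ge1/(4r^2)\ge n/16$, which proves the first inequality.

**Sensitivity of the dimension:** By (F1),
$$\Delta=\mathbb E\min_s\Big[(s-t)^2+\sum_i(y_i-rs)_+^2\Big].$$
At the unique minimizer $s$, put $w=s-t$. Stationarity gives $w=r\sum_i(y_i-rs)_+$. The envelope theorem and dominated convergence give
$$-\frac{d\Delta}{d\log r}=2\,\mathbb E[sw]=2\,\mathbb Ew^2+2\,\mathbb E[tw].$$
Up to sign, $s$ and $w$ are coordinates of the projections in (F1), so both are 1-Lipschitz. Hence $\operatorname{Var}s\le1$ and $\mathbb E[tw]=\mathbb E\,\partial_tw\ge-1$.

Now put $x=r\,\mathbb Ew=r\,\mathbb Es\ge0$. Since $r\le0.09$,
$$x=nr^2\,\mathbb E(y_1-rs)_+\ge\mathbb E(y_1-x)_+-r\ge0.398-x/2-0.09 .$$
So $x\ge1/5$ and $\mathbb Ew^2\ge x^2/r^2\ge n/100$. The derivative is at least $n/50-2\ge n/100$, which completes (7).

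**Two populations the sketch confuses:** Set $\tau=300\varepsilon/n\le0.3$, and take $r_0=n^{-1/2}$ and $r_1=e^\tau r_0$. By (7), each statistic differs by at least $3\varepsilon$ between these values. The scheme therefore gives a test between them with both error probabilities at most $\delta$.

We may assume $k\le\delta d/(cn^2)$. Choose $n+1$ disjoint coordinate blocks of size $N=\lfloor d/(n+1)\rfloor$. Draw $e_1,\dots,e_n,u$ independently and uniformly from the unit spheres of the respective blocks.

Fix $S$. Its restriction to each block factors through an orthogonal projection of rank $k$. The decoder's input is thus a function of these projections of $ae_1,\dots,ae_n$ and $aru$. Multiply them by $\sqrt N$. By (F5), their joint law is within total variation
$$\frac{2(n+1)(k+3)}{N-k-3}\le\delta$$
of
$$Q_r=\mathcal N(0,a^2I_k)^{\otimes n}\otimes\mathcal N(0,a^2r^2I_k).$$

Between $r_0$ and $r_1$, $\log a$ changes by at most $4\tau/n$, and $\log(ar)$ by at most $\tau$. For $|s|\le1/2$,
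$$\mathrm{KL}\big(\mathcal N(0,I_k)\,\|\,\mathcal N(0,e^{2s}I_k)\big)=k\Big(s+\frac{e^{-2s}-1}2\Big)\le3ks^2 .$$
Hence $\mathrm{KL}(Q_{r_0}\|Q_{r_1})\le3k\tau^2(1+16/n)\le4k\tau^2$.

By (F6), the two errors conditional on $S$ sum to at least $\frac12e^{-4k\tau^2}-2\delta$. Averaging over $S$ shows that this is at most $2\delta$. Thus
$$4k\tau^2\ge\log\frac1{8\delta}\ge\frac14\log\frac1\delta .\qquad∎$$

### B.7 Proof of Theorem 6

**Perturbations the sketch cannot see:** Let $W\subset\mathbb R^d$ be a uniformly random subspace of dimension $\ell\ge k+1$. Let $a_1,\dots,a_n$ be independent standard Gaussians in $W$. Choose unit vectors $v_i\in W^\perp$ as functions of $W$ alone, and set $g_i=a_i+\eta v_i$.

Almost surely, $SW$ is the whole range of $S$, and $S|_W$ has a nontrivial kernel. Given $S$ and $W$, the pair $(Sa_i,\|a_i\|^2)$ therefore has a density on $\operatorname{range}(S)\times\mathbb R$. The observed pair $(Sg_i,\|g_i\|^2)$ is its translate by $(\eta Sv_i,\eta^2)$. Translation is continuous in $L^1$. By dominated convergence over $(S,W)$, the law of the decoder's output converges in total variation, as $\eta\downarrow0$, to its law at $\eta=0$.

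**Part (i):** Suppose $k+1\le D/4$. Take $\ell=k+1$, $n=D$ and orthonormal $v_i$. At $\eta=0$ we have $\Delta\le D/4$.

For $\eta>0$, the gradients are linearly independent, and the law of their Gram matrix is invariant under sign changes $g_i\mapsto s_ig_i$. Fix a generic $z$ and an index set $I$. Exactly one sign vector makes the projection of $z$ fall in the relative interior of the face indexed by $I$. Indeed, the coefficients of the projection of $z$ onto $\operatorname{span}\{g_i:i\in I\}$ determine the signs in $I$. The inner products of the residual with the other gradients determine the rest.

Unconditionally, $J$ is therefore $\operatorname{Bin}(D,1/2)$. Since $\Delta$ is its conditional mean given the population, $\mathbb E(\Delta-D/2)^2\le D/4$. By Chebyshev's inequality, $\Delta\ge D/3$ with probability at least $1-9/D\ge0.98$.

A successful decoder outputs at most $D/4+D/25$ with probability at least $0.9$ when $\eta=0$. For every $\eta>0$, it outputs at least $D/3-D/25$ with probability at least $0.88$. These ranges are disjoint, which contradicts the convergence in total variation.

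**Part (ii):** Suppose $k\le D-2$. Take $\ell=D-1$, $n=20D$ and all $v_i$ equal. For $\eta>0$, the volume $\alpha_\eta$ is positive, and $\Delta\le D$.

By Wendel (1962), the $a_i$ fail to positively span $W$ with probability $\mathbb P(\operatorname{Bin}(n-1,1/2)\le\ell-1)<0.01$. When they do span, every direction with a nonzero component in $W$ leaves the agreement cone as $\eta\downarrow0$. Hence $\alpha_\eta\to0$.

Fix $\eta$ so small that the output laws at all parameters in $(0,\eta]$ are within total variation $0.1$ of one another. Choose $B$ so that $\log(1/\alpha_\eta)\le B$ with probability at least $0.99$. Then choose $\eta'<\eta$ so that $\log(1/\alpha_{\eta'})>F^2B$ with probability at least $0.98$. The output is at most $FB$ with probability at least $0.89$ under $\eta$, and at most $0.12$ under $\eta'$. This is a contradiction. ∎

### B.8 Proof of Corollary 7

**First row:** By Theorem 1(i) and Chebyshev's inequality, $\lceil cD^2/\varepsilon^2\rceil$ rows estimate $\log\alpha$ to within $\varepsilon$ with probability at least $0.9$. Stack $O(\log(1/\delta))$ independent sketches and report the median estimate. Theorem 5 with $n=D$ and $d$ large gives the lower bound, since $\Delta\le n$.

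**Second row:** Apply Theorem 2 with $t=\sqrt{2\log(3/\delta)}$ and $k=\lceil c(D+D^2t^2/\varepsilon^2)\rceil$. The condition $t\le\sqrt k/32$ holds because $\varepsilon\le D/1000$. The lower bound combines Theorem 5, with $n=D$, and Theorem 6(i).

**Third row:** For $k=\lceil cD\rceil$ with $c$ large enough, the error in Theorem 1(ii) is at most $\Delta/4$. By (1), this is at most $\frac12\log(1/\alpha)$. Theorem 6(ii) gives the lower bound. ∎
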